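# A Sharp Approximation Threshold for Maximal Feasibility with a Fixed Number of Log-Concave Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When a random system $A(\xi)x\le b(\xi)$ cannot be satisfied almost surely, one looks for a point with the smallest violation probability $\delta^\star$. We determine how well this can be done in polynomial time when $x$ ranges over a polytope and the system has a fixed number of nondegenerate rows, which depend affinely on a log-concave vector $\xi$ of arbitrary dimension. There is an explicit function $\Gamma$, with $\delta<\Gamma(\delta)\le 1-\sqrt{1-2\delta}$, such that the following holds for all fixed $\delta\in(0,1/2)$ and $\epsilon>0$. If $\delta^\star\le\delta$, then minimizing polynomially many random convex penalties, built from samples alone, yields violation probability at most $\Gamma(\delta^\star)+\epsilon$. Guaranteeing $\Gamma(\delta)-\epsilon$ is NP-hard, already for one row. The proof also gives a central limit theorem: a marginal of an isotropic log-concave vector is nearly Gaussian in every direction that is nearly orthogonal to a list of polynomially many vectors.

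# 1 Introduction

## 1.1. Problem statement and objective

Many decisions $x\in\mathbb R^n$ must be fixed before the data of their constraints are known. For a random vector $\xi\in\mathbb R^p$ and maps $A\colon\mathbb R^p\to\mathbb R^{m\times n}$, $b\colon\mathbb R^p\to\mathbb R^m$, the *violation probability* of $x$ is

$$V(x):=\mathbb P\big(A(\xi)x\not\le b(\xi)\big).$$

An almost sure constraint demands $V(x)=0$, which is often impossible. Following Miri Lavasani [1, section 3.4], we call a minimizer of $V$ *maximally feasible*. We also allow deterministic constraints $x\in\mathcal C$, and study

$$\delta^\star:=\min_{x\in\mathcal C}V(x).\tag{P}$$

This covers chance-constrained programming, since a bound on a convex cost can be included in $\mathcal C$.

The conjecture in [1] proposes that a stochastic penalty method finds maximally feasible points of infeasible problems. Its penalties approach the hinge penalty $\mathbb E\|(A(\xi)x-b(\xi))_+\|_1$, which does not identify such points. For example, let $\xi$ have density $2(1-z)$ on $[0,1]$ and impose $|x-\xi|\le 1/4$. The only maximally feasible point is $x=1/4$, where the hinge penalty has derivative $-1/4$.

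Our objective is to answer the underlying question: how close to maximal feasibility can an efficient method get? We work in the following setting.

**Assumption 1.** Problem (P) satisfies the following:

1. The vector $\xi$ has a log-concave density on $\mathbb R^p$, $p\ge2$. It is accessed only through independent samples.
2. The maps $A$ and $b$ are known and affine.
3. The set $\mathcal C$ is nonempty, compact and convex. A number $R\ge2$ is known such that, for all $x\in\mathcal C$, each entry of $A(\xi)x-b(\xi)$ has variance at least $R^{-2}$ and second moment at most $R^2$.

No symmetry or independence is assumed, and the matrix may be random. Only $\log R$ enters our bounds. If violations of size at most $\zeta$ are tolerated, the lower bound on the variance can be enforced by subtracting an independent uniform variable on $[0,\zeta]$ from each row.

Our method is algorithm 1. Its parameters are specified in section 3.3.

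> **Algorithm 1** Random Penalty Method
>
> **Require:** Sample oracle for $\xi$, order $J$, tolerance $\rho$, number of trials $K$
>
> 1. Whiten $\xi$ empirically and estimate its cumulants up to order $J$.
> 2. **for** $k=1,\dots,K$: draw a convex penalty $\pi_k$ of the form (3.3), and find $x_k\in\mathcal C$ with $\pi_k(x_k)\le\min_{\mathcal C}\pi_k+\rho$.
> 3. Estimate $V(x_1),\dots,V(x_K)$ from fresh samples.
> 4. **return** the point $\hat x$ with the smallest estimate.

To describe its guarantee, let $G$ be a standard normal variable. For $v\in[0,1)$ and $\sigma\ge0$, set

$$q(v,\sigma):=\mathbb E\big(1-(1-v)e^{\sigma G}\big)_+,\qquad \Psi(v):=\inf_{\sigma\ge0}q(v,\sigma).$$

For $\delta\in[0,1/2)$, let $\Gamma(\delta)$ be the unique solution $v$ of $\Psi(v)=\delta$ (see lemma 3.3).

## 1.2. Contributions

1. **Approximation** (theorem 3.6). Fix $m$, $\delta\in(0,1/2)$ and $\epsilon>0$. Under assumption 1, if $\delta^\star\le\delta$, then algorithm 1 achieves $V(\hat x)\le\Gamma(\delta^\star)+\epsilon$ with probability at least $0.9$. It runs in polynomial time if $\mathcal C$ is a rational polytope. The loss is small: $\Gamma(0.05)<0.0514$ and $\Gamma(0.01)<0.0101$.
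2. **Optimality** (theorem 3.7). In the same setting, guaranteeing $\Gamma(\delta)-\epsilon$ is NP-hard, even for $m=1$. If $m$ is part of the input, it is NP-hard to distinguish $\delta^\star\le\epsilon$ from $\delta^\star\ge1-\epsilon$.
3. **A central limit theorem** (theorem 3.2). For any fixed accuracy, each isotropic log-concave vector has a list of polynomially many directions such that every direction nearly orthogonal to the list has a nearly Gaussian marginal.

The degrees of these polynomials depend on the fixed parameters. They are large, and we do not estimate them. Running times count samples and arithmetic operations on real numbers.

## 1.3. Related literature

The convergence guarantees for penalty methods in [1–3] concern feasible problems. We do not use them.

For log-concave data, the sets $\{V\le\delta\}$ are convex if $A$ is deterministic [4]. They are also convex if $m=1$, $\delta<1/2$ and the distribution is centrally symmetric [5]. Beyond such cases one uses convex surrogates, notably the conditional value-at-risk [6]. By Grünbaum's inequality, a point with $V\le\delta<1/e$ satisfies this surrogate at level $e\delta$ in each row. A union bound then gives the guarantee $em\delta$. We know of no earlier polynomial-time guarantee for general log-concave laws whose ratio tends to one as $\delta\to0$, even for $m=1$.

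Some distributional assumption is needed. For arbitrary distributions of a single linear inequality, it is NP-hard to distinguish violation near $0$ from violation near $1/2$ [7]; see [8] for results with a margin. For independent coordinates, approximation schemes for particular problems separate large from small coefficients and apply the Berry–Esseen theorem [9, 10]. These are the closest algorithmic predecessors of our work. A general log-concave law has no distinguished coordinates, and Klartag's central limit theorem [11] covers only *most* directions, whereas an optimizer can select an exceptional one.

We replace the coordinates by a seminorm built from cumulants. Lemma 3.1 combines the Gaussian-shift proof of the dual Sudakov inequality [12] with random tensor contractions, as used in [13].

We claim no novelty for section 2.2. Lemma 2.5 follows the moment-measure argument of Chen and Klartag [14] and Letwin [15], and we recall the localization argument of lemma 2.6 from Song and Zhang [16]. These three recent preprints are cited from memory, so we give full proofs of what we need.

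## 1.4. Example applications

If $\xi$ is a vector of skewed, dependent, log-concave returns and $\mathcal C$ is a polytope of portfolios, then minimizing the probability of missing a target return is problem (P) with $m=1$. Blending many ingredients of uncertain composition to meet $m$ quality requirements jointly gives examples with small $m$ and large $n$ and $p$.

## 1.5. Notation

The norm $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. A *flattening* of a symmetric tensor of order $j$ is its arrangement as a $p^a\times p^{j-a}$ matrix, where $1\le a<j$. The cumulant tensors of $X$ are $\kappa_j:=\nabla^j\Lambda(0)$, where $\Lambda(s):=\log\mathbb Ee^{\langle s,X\rangle}$. A random vector is *isotropic* if it has mean zero and covariance $I$.

# 2 Theory Background

## 2.1. Probability theory

We use the following standard facts [4, 17]. Log-concavity is preserved by affine maps, independent sums and conditioning on convex sets. If $Z$ is log-concave, possibly degenerate, and $D$ is closed and convex, then $z\mapsto\mathbb P(Z+z\in D)$ is log-concave. Real log-concave variables with bounded second moments have uniformly exponential tails. The density of such a variable is at most the reciprocal of its standard deviation.

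**Proposition 2.1** (Brascamp–Lieb [18])**.** Let $\nu$ have density $e^{-\phi}h$, where $\phi$ is smooth, $\nabla^2\phi\succ0$ and $h$ is log-concave. Then every smooth $u\in L^2(\nu)$ satisfies $\operatorname{Var}_\nu u\le\mathbb E_\nu\langle(\nabla^2\phi)^{-1}\nabla u,\nabla u\rangle$.

**Proposition 2.2** (Moment measures, see [19, section 1])**.** Let $\mu$ be a centered probability measure with density $e^{-W}$ on a bounded open convex set, where $W$ is convex and smooth, and $W$ and all its derivatives are bounded. Then there is a smooth convex $\phi\colon\mathbb R^p\to\mathbb R$ such that $e^{-\phi}$ is a probability density which $\nabla\phi$ pushes forward to $\mu$. The Hessian of $\phi$ is positive definite and bounded, and

$$\log\det\nabla^2\phi=W(\nabla\phi)-\phi.\tag{2.1}$$

**Proposition 2.3** (Stochastic localization [20, section 2])**.** Let $\nu$ be isotropic, log-concave and compactly supported. There are random probability measures $(\nu_t)_{t\ge0}$ with $\nu_0=\nu$, adapted to a standard Brownian motion $(w_t)$, with the following properties. Write $\mathbb E_t$, $a_t$ and $\Sigma_t\succ0$ for the expectation, mean and covariance under $\nu_t$.

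1. The density $d\nu_t/d\nu$ is proportional to $\exp(\langle c_t,x\rangle-\frac12\langle B_tx,x\rangle)$ for some $c_t$, where $B_t=\int_0^t\Sigma_s^{-1}ds$.
2. For every polynomial $P$, we have $d\,\mathbb E_tP=\langle\mathbb E_t[PZ],dw_t\rangle$, where $Z(x):=\Sigma_t^{-1/2}(x-a_t)$.

We also need to pass from cumulants to probabilities.

**Lemma 2.4.** For every $m$ and $\epsilon_0>0$, there exist $J\ge3$ and $\rho_0\in(0,1]$ with the following property. Let $Z,Z'$ be log-concave vectors in $\mathbb R^m$ with $\mathbb EZ_i^2\le2$ and $\operatorname{Var}Z_i\ge1/8$ for all $i$. Suppose that their cumulants of orders $1,\dots,J$ differ entrywise by at most $\rho_0$. Then

$$|\mathbb P(Z\le t)-\mathbb P(Z'\le t')|\le\epsilon_0\quad\text{whenever }\|t-t'\|_\infty\le\rho_0.$$

*Proof.* Otherwise there is a sequence of counterexamples with $J\to\infty$ and $\rho_0\to0$. The tails are uniformly exponential, so along a subsequence both vectors converge weakly and in all moments. The two limits have equal moments and exponential tails, so they coincide. The one-dimensional marginals of the limit have densities bounded by $\sqrt8$. Its distribution function is therefore uniformly continuous, and by Pólya's theorem both sequences of distribution functions converge to it uniformly. This is a contradiction. □

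## 2.2. Dimension-free bounds on cumulants

The goal of this section is to bound all flattenings of $\kappa_j$ independently of $p$. We start with $j=3$.

**Lemma 2.5.** If $X$ is isotropic and log-concave and $\|\theta\|=1$, then $\|\mathbb E[\langle\theta,X\rangle XX^\top]\|^2\le8$.

*Proof.* Convolve the law of $X$ with a small Gaussian, condition on a large ball, and return to isotropic position. This changes the moments arbitrarily little, so we may assume that proposition 2.2 applies.

Expectations now refer to $e^{-\phi}$, subscripts of $\phi$ denote derivatives, and $H:=\nabla^2\phi$. Differentiating (2.1) once shows that

$$Lu:=\operatorname{Tr}(H^{-1}\nabla^2u)-\langle(\nabla W)(\nabla\phi),\nabla u\rangle=e^{\phi}\operatorname{div}(e^{-\phi}H^{-1}\nabla u).$$

Differentiating it twice gives, with $L$ acting entrywise,

$$LH=Q+H(\nabla^2W)H-H\succeq Q-H,\qquad Q_{kl}:=\operatorname{Tr}(H^{-1}\partial_kH\,H^{-1}\partial_lH).\tag{2.2}$$

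We first show that $\mathbb ELu\le0$ whenever $u$ is smooth and bounded and $Lu$ is bounded below. The function $L\phi$ is bounded, and $\phi$ has compact sublevel sets. Integration by parts gives

$$\mathbb E\big[\langle H^{-1}\nabla\phi,\nabla\phi\rangle\mathbf 1_{\phi<2r}\big]=\mathbb E[(2r-\phi)_+L\phi]=O(r).$$

Let $\chi_r:=\chi(\phi/r)$, where $\chi$ is a smooth cutoff equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. The chain rule yields $\mathbb E|L\chi_r|=O(1/r)$. Hence $\mathbb E[\chi_rLu]=\mathbb E[uL\chi_r]\to0$, and Fatou's lemma proves the claim.

Integration by parts also gives $\mathbb EH=\mathbb E[\nabla\phi\nabla\phi^\top]=I$. Applying the claim to $\langle H\theta,\theta\rangle$ and using (2.2), we obtain

$$\mathbb E\langle Q\theta,\theta\rangle\le1.\tag{2.3}$$

Next, fix $B\succeq0$ and put

$$u:=\operatorname{Tr}(BHBH),\qquad \mathcal D:=\sum_{k,l}(H^{-1})_{kl}\operatorname{Tr}(B\,\partial_kH\,B\,\partial_lH).$$

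At a given point, choose linear coordinates in which $H=I$ and $B$, transformed like $H^{-1}$, is diagonal with entries $\beta_i$. By symmetry of the third derivatives,

$$\operatorname{Tr}(BHBQ)=\sum_{i,j,k}\beta_k^2\phi_{ijk}^2\ \ge\ \sum_{i,j,k}\beta_i\beta_j\phi_{ijk}^2=\mathcal D\ge0.$$

Thus (2.2) implies $Lu=2\operatorname{Tr}(BHB\,LH)+2\mathcal D\ge4\mathcal D-2u$, and so $\mathbb E\mathcal D\le\mathbb Eu/2$. Proposition 2.1, applied to the entries of $B^{1/2}HB^{1/2}$, gives $\mathbb Eu-\|B\|^2\le\mathbb E\mathcal D$. Therefore

$$\mathbb E\operatorname{Tr}(BHBH)\le2\|B\|^2.\tag{2.4}$$

This extends to every symmetric matrix $M$, because $\operatorname{Tr}(MHMH)\le\operatorname{Tr}(|M|H|M|H)$, as one sees in an eigenbasis of $M$.

Finally, the third derivatives of $\phi$ are integrable by (2.3) and the boundedness of $H$. Two integrations by parts give $\mathbb E[\phi_i\phi_j\phi_k]=2\mathbb E\phi_{ijk}$. By Cauchy–Schwarz, (2.3) and (2.4),

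$$\mathbb E[\langle\theta,X\rangle\langle MX,X\rangle]=2\,\mathbb E\operatorname{Tr}(M\partial_\theta H)\le2\sqrt{\mathbb E\operatorname{Tr}(MHMH)}\sqrt{\mathbb E\langle Q\theta,\theta\rangle}\le\sqrt8\,\|M\|.$$

Taking the supremum over $M$ proves the lemma. □

For a tensor $T$ of order $j$, write $\|T\|_\Sigma^2:=\langle T,\Sigma^{\otimes j}T\rangle$.

**Lemma 2.6.** For every $d$ there is a constant $C_d$, independent of $p$, such that

$$\mathbb E_\nu P^2\le C_d\sum_{j=0}^d\|\mathbb E_\nu\nabla^jP\|_\Sigma^2$$

for every log-concave $\nu$ with covariance $\Sigma\succ0$ and every polynomial $P$ of degree at most $d$.

*Proof.* We use induction, starting with $C_0=1$. By truncation and affine invariance, we may assume that $\nu$ is compactly supported and isotropic, and apply proposition 2.3. All stochastic integrands below are then bounded. Set

$$h_j:=\mathbb E_t\nabla^jP,\qquad \mathcal R_t:=\sum_{j=1}^d\|h_j\|_{\Sigma_t}^2.$$

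Fix $1\le j\le d$ and put $U:=(\Sigma_t^{1/2})^{\otimes j}$. We have $dh_j=\sum_kv_k\,dw_k$ with $v_k:=\mathbb E_t[Z_k\nabla^jP]$. Bessel's inequality, followed by the induction hypothesis for the entries of $U\nabla^jP$, gives

$$\sum_k\|Uv_k\|^2\le\mathbb E_t\|\nabla^jP\|_{\Sigma_t}^2\le C_{d-1}\mathcal R_t.\tag{2.5}$$

Let $S_k:=\mathbb E_t[Z_kZZ^\top]$. Lemma 2.5 says that $\sum_kS_k^2\preceq8I$. By Itô's formula,

$$d\Sigma_t=\sum_k\Sigma_t^{1/2}S_k\Sigma_t^{1/2}dw_k-\Sigma_t\,dt.$$

Let $S_k^{(r)}$ denote $S_k$ acting on the $r$th tensor factor, and put $\hat S_k:=\sum_{r=1}^jS_k^{(r)}$. Then $\sum_k\hat S_k^2\preceq8j^2I$, and

$$d\Sigma_t^{\otimes j}=\sum_kU\hat S_kU\,dw_k+U\Big(\sum_k\sum_{r<s}S_k^{(r)}S_k^{(s)}-jI\Big)U\,dt.$$

The bracket is at most $\frac12\sum_k\hat S_k^2\preceq4j^2I$. Hence the drift of $\|h_j\|^2_{\Sigma_t}$ is at most

$$4j^2\|Uh_j\|^2+\sum_k\|Uv_k\|^2+2\sum_k\langle Uv_k,\hat S_kUh_j\rangle\le12j^2\|Uh_j\|^2+2C_{d-1}\mathcal R_t.$$

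Summing over $j$ and using Gronwall's inequality, we get $\mathbb E\mathcal R_t\le e^{c}\mathcal R_0$ for $t\le1$, where $c:=12d^2+2dC_{d-1}$.

It remains to compare $\operatorname{Var}_\nu P$ with $\mathcal R_t$. By Bessel's inequality,

$$\tfrac d{dt}\mathbb E\operatorname{Var}_{\nu_t}P=-\mathbb E\|\mathbb E_t[PZ]\|^2\ge-\mathbb E\operatorname{Var}_{\nu_t}P.$$

Convexity of matrix inversion gives $B_1^{-1}\preceq\int_0^1\Sigma_s\,ds$. We apply proposition 2.1 to $\nu_1$, use that $\mathbb E_t[\nabla P\nabla P^\top]$ is a martingale, and then use (2.5):

$$\operatorname{Var}_\nu P\le e\,\mathbb E\operatorname{Var}_{\nu_1}P\le e\int_0^1\mathbb E\big[\mathbb E_s\|\nabla P\|_{\Sigma_s}^2\big]ds\le e^{c+1}C_{d-1}\mathcal R_0.$$

Adding $(\mathbb E_\nu P)^2$ completes the induction. □

**Lemma 2.7.** For every $j\ge3$ there is a constant $\beta_j$, independent of $p$, such that all flattenings of the cumulant $\kappa_j$ of an isotropic log-concave vector have operator norm at most $\beta_j$.

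*Proof.* Define symmetric tensors $\mathcal A_k(x)$, with polynomial entries of degree $k$, by

$$e^{\langle s,x\rangle-\Lambda(s)}=\sum_{k\ge0}\langle\mathcal A_k(x),s^{\otimes k}\rangle.$$

The $i$th derivative in $x$ of the left side has expectation $s^{\otimes i}$. Hence, for a symmetric tensor $T$, the polynomial $P:=\langle\mathcal A_k,T\rangle$ satisfies $\mathbb E\nabla^kP=T$ and $\mathbb E\nabla^iP=0$ for $i\ne k$. Lemma 2.6 gives $\mathbb EP^2\le C_k\|T\|^2$. By Cauchy–Schwarz, the $p^k\times p^l$ matrix $M_{kl}:=\mathbb E[\mathcal A_k\mathcal A_l^\top]$ has operator norm at most $\sqrt{C_kC_l}$.

Multiplying two generating functions and taking expectations, we find for small $s,t$ that

$$\Lambda(s+t)-\Lambda(s)-\Lambda(t)=\log\Big(1+\sum_{k,l\ge1}\langle s^{\otimes k},M_{kl}t^{\otimes l}\rangle\Big).$$

For $k,l\ge1$, the part of bidegree $(k,l)$ on the left is $\langle s^{\otimes k},\kappa_{k+l}t^{\otimes l}\rangle/(k!\,l!)$. On the right it is $\langle s^{\otimes k},Mt^{\otimes l}\rangle$, where $M$ is a finite linear combination of Kronecker products of the matrices $M_{k'l'}$, with coefficients independent of $p$. Thus $\kappa_{k+l}=k!\,l!\,\Pi_kM\Pi_l$, where $\Pi_k$ is the orthogonal projection onto symmetric tensors. Operator norms multiply under Kronecker products, so the claim follows. □

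# 3 Random Penalty Method

The analysis has two ingredients. First, a random convex set contains any given direction with inverse polynomial probability, and on this set all cumulants of orders $3,\dots,J$ are nearly constant. The corresponding marginals then differ essentially only by Gaussian noise. Second, removing Gaussian noise raises a violation probability from $\delta$ to at most $\Gamma(\delta)$.

## 3.1. A seminorm for non-Gaussian directions

Let $T_3,\dots,T_J$ be symmetric tensors of orders $3,\dots,J$. Write $T_j(v)$ for the contraction of $T_j$ with $v\in\mathbb R^p$, arranged as a $p\times p^{j-2}$ matrix. Define the seminorm

$$N(v):=\max_{3\le j\le J}\|T_j(v)\|_{\rm op}.\tag{3.1}$$

It satisfies $|T_j(v,w_2,\dots,w_j)|\le N(v)\|w_2\|\cdots\|w_j\|$.

**Lemma 3.1** (Random centers)**.** Suppose that all flattenings of $T_3,\dots,T_J$ have operator norm at most $\beta$. Then $N(v)\le\beta\|v\|$. Moreover, let $\rho>0$, let $g$ be standard Gaussian in $\mathbb R^p$, and put $\lambda:=\rho/(4\beta J^{3/2}\sqrt{\log p})$. Then

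$$\mathbb P\big(N(u-\lambda g)\le\rho\big)\ge\tfrac12\,p^{-8\beta^2J^3/\rho^2}\qquad\text{whenever }\|u\|\le1.$$

*Proof.* The first claim follows from $\|T_j(v)\|_{\rm op}\le\|T_j(v)\|\le\beta\|v\|$.

For $d_1\times d_2$ matrices $M_i$, the matrix Gaussian series inequality [21, theorem 4.1.1] states that

$$\mathbb E\Big\|\sum_ig_iM_i\Big\|_{\rm op}\le\sqrt{2\alpha\log(d_1+d_2)},\qquad \alpha:=\max\Big(\Big\|\sum_iM_iM_i^\top\Big\|_{\rm op},\Big\|\sum_iM_i^\top M_i\Big\|_{\rm op}\Big).$$

For $M_i:=T_j(e_i)$, the two terms in $\alpha$ are the squared operator norms of the $p\times p^{j-1}$ and $p^2\times p^{j-2}$ flattenings. Summing over $j$ yields $\mathbb EN(g)\le2\beta J^{3/2}\sqrt{\log p}$. By Markov's inequality, $\lambda g$ lies in $D:=\{N\le\rho\}$ with probability at least $1/2$. Since $D=-D$,

$$\mathbb P(\lambda g\in u+D)=e^{-\|u\|^2/(2\lambda^2)}\,\mathbb E\big[\cosh(\langle u,g\rangle/\lambda)\mathbf 1_{\lambda g\in D}\big]\ge\tfrac12e^{-1/(2\lambda^2)},$$

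as desired. □

A sum of independent variables is nearly Gaussian if no coefficient is large. The next theorem shows that a similar criterion holds for all log-concave laws, with a polynomial list in place of the coordinate axes.

**Theorem 3.2** (Central limit theorem away from a polynomial list)**.** For every $\epsilon>0$ there are $\rho,C>0$ with the following property. For every isotropic log-concave $X$ in $\mathbb R^p$, $p\ge2$, there is a set $\mathcal L$ of at most $p^C$ unit vectors such that every unit vector $\theta$ with $|\langle\theta,w\rangle|\le\rho$ for all $w\in\mathcal L$ satisfies

$$\sup_{t\in\mathbb R}\big|\mathbb P(\langle\theta,X\rangle\le t)-\mathbb P(G\le t)\big|\le\epsilon.$$

*Proof.* Take $J,\rho_0$ from lemma 2.4 with $m=1$ and $\epsilon_0=\epsilon$. Let $T_j:=\kappa_j$, $\beta:=\max_{3\le j\le J}\beta_j$ and $\rho:=\rho_0/(4+\beta)$.

If points $c$ of the unit ball have pairwise $N$-distances greater than $2\rho$, then the sets $\{N(\cdot-c)\le\rho\}$ are disjoint. By lemma 3.1 there are at most $p^C$ such points. Choose a maximal family. Let $u_c$ be the point of smallest Euclidean norm in the closed convex set $D_c:=\{N(\cdot-c)\le2\rho\}$, and let $\mathcal L$ consist of the normalized nonzero $u_c$.

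By maximality, $\theta$ lies in some $D_c$. Optimality of $u_c$ gives $\|u_c\|^2\le\langle\theta,u_c\rangle\le\rho\|u_c\|$. Hence $N(\theta)\le4\rho+\beta\rho=\rho_0$. The cumulants of $\langle\theta,X\rangle$ of orders $3,\dots,J$ are therefore at most $\rho_0$ in absolute value, and lemma 2.4 applies. □

## 3.2. Removing Gaussian noise

**Lemma 3.3.** The function $\Gamma$ is well defined, continuous and increasing on $[0,1/2)$, and $\Psi(v)\le\delta<1/2$ implies $v\le\Gamma(\delta)$. For $\delta\in(0,1/2)$,

$$\delta<\Gamma(\delta)\le1-\sqrt{1-2\delta}.$$

*Proof.* With $q(v,\infty):=1/2$, the function $q$ is continuous on $[0,1)\times[0,\infty]$. Hence $\Psi$ is continuous, and it is nondecreasing with $\Psi(0)=0$. Where $\Psi<1/2$, the infimum is attained at a finite $\sigma$. Since $q(\cdot,\sigma)$ is strictly increasing, so is $\Psi$ on this range.

Put $a_\pm:=\min(1,(1-v)e^{\pm\sigma G})$. Then $a_++a_-\le1+a_+a_-\le1+(1-v)^2$, and taking expectations gives $\Psi(v)\ge v-v^2/2$. In particular, $\Psi$ takes every value in $[0,1/2)$. This proves all claims except $\Gamma(\delta)>\delta$. That one holds because, for $v>0$ and small $\sigma>0$,

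$$q(v,\sigma)=1-(1-v)e^{\sigma^2/2}+o(\sigma^2)<v.\qquad\square$$

**Lemma 3.4** (Noise removal)**.** Let $Z$ be log-concave in $\mathbb R^m$, let $G'$ be an independent centered Gaussian vector, and let $D$ be closed and convex. If $\mathbb P(Z+G'\notin D)\le\delta<1/2$, then $\mathbb P(Z\notin D)\le\Gamma(\delta)$.

*Proof.* Write $G'=Mg$ with $g$ standard Gaussian. The function $F(z):=\mathbb P(Z+Mz\in D)$ is log-concave, and $\mathbb EF(g)>1/2$. The origin is an interior point of the convex set $\{F>0\}$, since otherwise this set would lie in a half-space of Gaussian measure $1/2$.

Hence $v:=1-F(0)<1$, and $\log F$ has a supergradient $a$ at the origin. It follows that $F(z)\le\min(1,(1-v)e^{\langle a,z\rangle})$. Therefore $\delta\ge1-\mathbb EF(g)\ge q(v,\|a\|)\ge\Psi(v)$, and lemma 3.3 applies. □

## 3.3. Approximation guarantee

**Parameters.** Fix $m$, $\delta\in(0,1/2)$ and $\epsilon>0$. Choose $\epsilon_0>0$ such that $\delta+2\epsilon_0<1/2$ and $\Gamma(v+2\epsilon_0)\le\Gamma(v)+\epsilon/2$ for all $v\in[0,\delta]$. Take $J,\rho_0$ from lemma 2.4, and set

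$$\rho:=\frac{\rho_0}{6J2^J},\qquad t_{\max}:=\sqrt{2m/\epsilon_0},\qquad\beta:=1+2^J\max_{3\le j\le J}\beta_j.$$

In the rest of this section, $C$ denotes constants that depend only on $m,\delta,\epsilon$.

**Preprocessing.** A first batch of samples is used to center and whiten $\xi$. We keep the name $\xi$ for the transformed vector and write $\kappa_j$ for its cumulants. A second batch gives empirical cumulants $T_j$. With $p^C$ samples, we have with probability at least $29/30$ that

$$\|\mathbb E\xi\|\le\rho,\qquad\|\operatorname{Cov}\xi-I\|_{\rm op}\le\rho,\qquad\|T_j-\kappa_j\|\le\rho\quad(3\le j\le J).\tag{3.2}$$

Indeed, in isotropic or nearly isotropic coordinates, each monomial of degree at most $J$ has variance at most $C$. Each entry of a cumulant is a fixed polynomial in boundedly many moments. Chebyshev's inequality and a union bound now give (3.2).

On this event, lemma 2.7 shows that all flattenings of the $T_j$ have operator norm at most $\beta$. We define $N$ by (3.1) and take $\lambda$ from lemma 3.1.

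**The penalty.** Write the $i$th entry of $A(\xi)x-b(\xi)$ as $\langle y_i(x),\xi\rangle-s_i(x)$, with $y_i$ and $s_i$ affine in $x$. By assumption 1 and (3.2), we have $\|y_i(x)\|\in[1/(2R),2R]$ on $\mathcal C$.

Fix a finite set $\mathcal S$ of symmetric $m\times m$ matrices such that every $M\succeq0$ with diagonal entries at most one satisfies $0\preceq S-M\preceq\rho I$ for some $S\in\mathcal S$. A $\rho/2$-net in operator norm, shifted by $\rho I/2$, has this property. Draw the following independently:

- a matrix $S$, uniformly from $\mathcal S$;
- scales $\sigma_1,\dots,\sigma_m$, uniformly among the powers of two in $[1/(2R),4R]$;
- thresholds $\tau_1,\dots,\tau_m$, uniformly from $\rho\mathbb Z\cap[-t_{\max}-1,t_{\max}]$;
- standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^p$.

Put $u_i(x):=y_i(x)/\sigma_i$ and $t_i(x):=s_i(x)/\sigma_i$, and let $U(x)$ be the matrix with rows $u_i(x)$. Then $V(x)=\mathbb P(U(x)\xi\not\le t(x))$. The penalty is

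$$\pi(x):=\max\Big\{0,\ \max_iN\big(u_i(x)-\lambda g_i\big)-\rho,\ \lambda_{\max}\big(U(x)U(x)^\top-S\big),\ \max_i\big(\tau_i-t_i(x)\big)\Big\}.\tag{3.3}$$

It is convex, since the eigenvalue term equals $\max_{\|w\|=1}(\|U(x)^\top w\|^2-\langle Sw,w\rangle)$.

**Lemma 3.5** (One trial)**.** Let assumption 1 and (3.2) hold, and fix $x^\star\in\mathcal C$ with $V(x^\star)\le\delta$. With probability at least $(p\log_2R)^{-C}$, we have $\pi(x^\star)=0$ and

$$V(x)\le\Gamma(V(x^\star))+\epsilon/2\quad\text{for all }x\text{ with }\pi(x)\le\rho.$$

*Proof.* A star denotes evaluation at $x^\star$. With probability at least $(C\log_2R)^{-m}$, the scales satisfy $1/2\le\|u_i^\star\|\le1$ for all $i$. Condition on such scales, and put $Z:=U^\star\xi$.

We have $\operatorname{Var}Z_i\ge1/8$ and $\mathbb EZ_i^2\le2$, so $\mathbb P(|Z_i|\ge t_{\max})\le\epsilon_0/m$. Since $V(x^\star)<1/2$, it follows that $t_i^\star>-t_{\max}$. The clipped thresholds $\bar t_i:=\min(t_i^\star,t_{\max})$ satisfy

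$$\mathbb P(Z\not\le\bar t)\le V(x^\star)+\epsilon_0.\tag{3.4}$$

By lemma 3.1 and the choice of the finite sets, the following hold for all $i$ with conditional probability at least $p^{-C}$:

$$N(u_i^\star-\lambda g_i)\le\rho,\qquad0\preceq S-U^\star U^{\star\top}\preceq\rho I,\qquad\bar t_i-\rho\le\tau_i\le\bar t_i.$$

On this event $\pi(x^\star)=0$.

Now let $\pi(x)\le\rho$, and omit the argument $x$. Then

$$N(u_i-u_i^\star)\le3\rho,\qquad UU^\top\preceq U^\star U^{\star\top}+2\rho I,\qquad t_i\ge\bar t_i-2\rho.\tag{3.5}$$

In particular, $\|u_i\|^2\le2$ and $\|u_i-u_i^\star\|\le3$. Let $G'$ be an independent centered Gaussian vector with covariance $U^\star U^{\star\top}+2\rho I-UU^\top$, and put $Z':=U\xi+G'$. This vector is log-concave.

We compare the cumulants of $Z$ and $Z'$ entrywise. By (3.2), their means differ by at most $3\rho$ and their covariances by at most $5\rho$. For $3\le j\le J$, the Gaussian term contributes nothing, so the difference is

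$$\kappa_j(u_{i_1},\dots,u_{i_j})-\kappa_j(u^\star_{i_1},\dots,u^\star_{i_j}).$$

Replace the arguments one at a time. By (3.2) and (3.5), each replacement changes the value by at most

$$\big(N(u_i-u_i^\star)+\|T_j-\kappa_j\|\,\|u_i-u_i^\star\|\big)2^{(j-1)/2}\le6\rho\,2^J.$$

Thus all cumulants up to order $J$ differ by at most $\rho_0$. Combining (3.5), lemma 2.4 and (3.4), we get

$$\mathbb P(Z'\not\le t)\le\mathbb P(Z'\not\le\bar t-2\rho\mathbf 1)\le\mathbb P(Z\not\le\bar t)+\epsilon_0\le V(x^\star)+2\epsilon_0<\tfrac12.$$

Lemma 3.4, applied to $U\xi$ and $D=\{z\mid z\le t\}$, yields $V(x)\le\Gamma(V(x^\star)+2\epsilon_0)$. The choice of $\epsilon_0$ finishes the proof. □

**Theorem 3.6** (Approximation guarantee)**.** Fix $m\in\mathbb N$, $\delta\in(0,1/2)$ and $\epsilon>0$. Let assumption 1 hold, and suppose that $\delta^\star\le\delta$. Using at most $(p\log_2R)^{C}$ samples and convex minimizations, where $C=C(m,\delta,\epsilon)$, algorithm 1 returns with probability at least $0.9$ a point $\hat x\in\mathcal C$ with

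$$V(\hat x)\le\Gamma(\delta^\star)+\epsilon.$$

If $\mathcal C$ is a polytope given by rational inequalities, the running time is polynomial in $n$, $p$, $\log R$ and the input length.

*Proof.* By Fatou's lemma, $V$ is lower semicontinuous, so it has a minimizer $x^\star$ on $\mathcal C$. Condition on (3.2). Let $K$ be four times the reciprocal of the probability bound in lemma 3.5, rounded up. Except with probability $e^{-4}<1/30$, some trial $k$ satisfies the conclusion of that lemma. For this trial $\min_{\mathcal C}\pi_k=0$, and hence $V(x_k)\le\Gamma(\delta^\star)+\epsilon/2$.

By Hoeffding's inequality, $O(\epsilon^{-2}\log K)$ fresh samples estimate all values $V(x_k)$ within $\epsilon/4$, except with probability $1/30$. The final selection then loses at most $\epsilon/2$. The three failure probabilities sum to at most $0.1$.

Evaluating a penalty requires only largest singular values and eigenvalues of matrices of size $p^C$. Its oscillation on $\mathcal C$ is polynomial in $R$, by assumption 1 and $N(v)\le\beta\|v\|$. The ellipsoid method therefore minimizes it over a rational polytope to accuracy $\rho$ in polynomial time [22]. □

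In particular, let $f$ be a linear cost, and suppose that some point of $\mathcal C$ has $f\le c$ and $V\le\delta$. Applied to $\mathcal C\cap\{f\le c\}$, the theorem produces a point with cost at most $c$ and violation probability at most $\Gamma(\delta)+\epsilon$.

## 3.4. Matching hardness

The loss in lemma 3.4 cannot be avoided. For an exponential variable the lemma is tight, and exploiting the noise amounts to maximizing a norm over a polytope.

**Theorem 3.7** (Optimality)**.** Consider instances that satisfy assumption 1, in which $\mathcal C$ is a rational polytope, $R$ is polynomially bounded, and $\xi$ has an explicitly given product distribution.

1. For $m=1$ and all fixed $\delta\in(0,1/2)$ and $\epsilon>0$, it is NP-hard to find a point with $V\le\Gamma(\delta)-\epsilon$ under the promise $\delta^\star\le\delta$. If $\epsilon<\Gamma(\delta)-\delta$, it is even NP-hard to distinguish $\delta^\star\le\delta$ from $\delta^\star>\Gamma(\delta)-\epsilon$.
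2. If $m$ is part of the input, then for every fixed $\epsilon\in(0,1/2)$ it is NP-hard to distinguish $\delta^\star\le\epsilon$ from $\delta^\star\ge1-\epsilon$.

*Proof.* We reduce from label cover. An instance consists of a bipartite graph with edge set $E$, a label set $\{1,\dots,\ell\}$, and a map $h_e$ on the labels for each edge $e=(u,w)$. A labeling satisfies $e$ if $h_e$ sends the label of $u$ to that of $w$. For every $\alpha>0$ there is an $\ell$ such that it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\alpha$ of the edges can be satisfied [23, 24]. We call the latter *negative*. By repeating every edge $|E|$ times, we may assume that $|E|$ is a square.

Let $\mathcal C$ consist of all families of probability vectors $x_u\in\mathbb R^\ell$, one for each vertex, such that $h_e$ pushes $x_u$ forward to $x_w$ for every edge $e=(u,w)$. If $\mathcal C$ is empty, linear programming already shows that the instance is unsatisfiable, so assume that it is not. Put

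$$\mathcal Q(x):=\frac1{|E|}\sum_{(u,w)\in E}\|x_u\|^2.$$

A satisfying labeling gives a $0/1$ point of $\mathcal C$ with $\mathcal Q=1$. Conversely, labels drawn independently from a point $x\in\mathcal C$ satisfy $e$ with probability $\sum_ax_u(a)x_w(h_e(a))\ge\|x_u\|^2$. Hence $\mathcal Q\le\alpha$ on $\mathcal C$ for negative instances.

*Part 1.* Choose $v$ with $\max(0,\Gamma(\delta)-\epsilon)<v<\Gamma(\delta)$ and $s:=-\log(1-v)$ rational. Since $\Psi(v)<\delta$, there is a rational $\sigma\ge0$ with $q(v,\sigma)<\delta$. Let $\xi$ consist of a standard exponential variable $\mathcal E$ and standard normal variables $G_{e,a}$, all independent. Impose the single constraint

$$s-\mathcal E-\frac{\sigma}{\sqrt{|E|}}\sum_{e=(u,w)}\sum_ax_u(a)G_{e,a}\le0.$$

Assumption 1 holds with a constant $R$. Conditioning on the normal variables gives $V(x)=q(v,\sigma\sqrt{\mathcal Q(x)})$.

Satisfiable instances therefore have $\delta^\star<\delta$. Since $q$ is continuous and $q(v,0)=v$, negative instances have $\delta^\star>\Gamma(\delta)-\epsilon$ once $\alpha$ is small enough. Any point with $V\le\Gamma(\delta)-\epsilon$ then has $\mathcal Q>\alpha$, which can be checked directly.

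*Part 2.* We may assume that $\epsilon$ is rational. Put $r:=\epsilon/|E|$, and let $\xi_{e,a},\xi'_{e,a}$ be independent and uniform on $[0,1]$. For each edge $e=(u,w)$ and each label $a$, impose

$$x_u(a)\,(\xi_{e,a}-1+r)-\frac r{4\ell}\,\xi'_{e,a}\le0.$$

Assumption 1 holds with $R=O(|E|)$. The rows are independent. Each is violated with probability at most $r$, with probability zero if $x_u(a)=0$, and with probability at least $r/2$ if $x_u(a)\ge1/(2\ell)$. A satisfying labeling thus has $V\le|E|r=\epsilon$.

For a negative instance and $x\in\mathcal C$, consider the pairs $(e,a)$ with $x_u(a)\ge1/(2\ell)$. These coordinates sum to at least $|E|/2$, and their squares sum to at most $\alpha|E|$. By Cauchy–Schwarz, there are at least $|E|/(4\alpha)$ such pairs. Hence $V(x)\ge1-e^{-\epsilon/(8\alpha)}\ge1-\epsilon$ for small $\alpha$. □

# 4 Summary and Outlook

Under assumption 1, with a fixed number of rows and a polyhedral decision set, $\Gamma$ is the exact threshold of polynomial-time approximability at every fixed risk level below $1/2$, unless NP = RP. Convex penalties attain this threshold up to any fixed error, provided that they are drawn at random and use higher cumulants.

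Two questions remain open. The first is how the running time must depend on $m$ and $\epsilon$; our proof gives no practical bound. The second concerns the case $\mathcal C=\mathbb R^n$. The lower bound uses deterministic side constraints, so without them the threshold may be smaller than $\Gamma$.
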